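# Matrix Rounding for Two Laminar Families: A Short Proof by Rounding and Repair

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the problem of replacing a $[0,1]$-matrix with $n$ entries by a binary matrix of minimum $L_p$ discrepancy, where the regions are given as the union of two laminar families. Asano, Katoh, Obokata, and Tokuyama solved it in $O(n^2\log^2 n)$ time for $p=1$ and in $O(n^2\log^3 n)$ time for integers $p\ge2$, using scaling algorithms for minimum-cost flow. We give one short proof for all positive integers $p$, whose only outside ingredient is Dijkstra's algorithm. Every entry and every region sum is rounded to its nearest integer, and the inconsistencies are repaired along fewer than $5n/2$ shortest paths. With arithmetic and $p$th powers at unit cost, this takes $O(n^2\log n)$ time. If, in addition, every region fits in a square of constant size, the same repair step gives $O(n^{3/2}\log n)$ time.

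**Key words.** digital halftoning, discrepancy, laminar family, matrix rounding, shortest path

**AMS subject classifications.** 68R05, 68W40, 90C27

## 1. Introduction

Suppose that we round the entries of a matrix, and also several sums of entries, each to its nearest integer. Every individual error is then as small as possible, but the rounded numbers usually fail to add up. In this paper we show that, when the sums come from two hierarchies, this inconsistent rounding is a good place to start. It is only linearly many units away from being consistent, and these units can be corrected one at a time without losing optimality.

### 1.1. The rounding problem

Let $G$ be an $M\times N$ grid with $n=MN$ elements, called *pixels*. A *region* is a subset of $G$. For a real matrix $X=(X_q)_{q\in G}$ and a region $R$, put $X(R)=\sum_{q\in R}X_q$. Given a $[0,1]$-matrix $A$, a family $\mathcal F$ of regions, and a positive integer $p$, we seek a $\{0,1\}$-matrix $B$ minimizing

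$$Dist_p^{\mathcal F}(A,B)=\Big[\sum_{R\in\mathcal F}|A(R)-B(R)|^p\Big]^{1/p}.$$

A family is *laminar* if any two of its members are disjoint or nested. It is *2-laminar* if it is the union of two laminar families. As in [2], these two families are part of the input, and a region may be given as a list of pixels. Arithmetic operations, comparisons, and $p$th powers have unit cost. For fixed $p$, the last convention is no additional assumption.

### 1.2. Motivation

In digital halftoning, $A$ is a gray image and $B$ is its black-and-white version. Asano, Katoh, Obokata, and Tokuyama [2] obtained good images by optimizing over two overlaid tilings of the grid. Their main theorem makes this optimization possible, but its proof leaves the optimization itself to general flow algorithms. We want a proof in which every step is visible.

### 1.3. Known results

The use of flows for rounding a table together with its margins goes back to Bacharach [3], and Cox and Ernst [5] used them to minimize rounding errors. The total unimodularity of 2-laminar families is due to Edmonds [7]. The theorem that concerns us is the following.

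**Theorem 1.1** (Asano et al. [2, Theorems 4.1 and 4.2]). *For a $[0,1]$-matrix and a 2-laminar family, an optimal binary matrix can be found in $O(n^2\log^2 n)$ time if $p=1$, and in $O(n^2\log^3 n)$ time if $p\ge2$.*

For $p=1$, the proof in [2] builds a network from two trees, makes the objective piecewise linear with integral breakpoints, and represents each term by three parallel arcs. It then invokes the scaling algorithm of Edmonds and Karp [8]. For $p\ge2$ it invokes Minoux's algorithm [12] and omits the details. Cooper and Živný [4] treat a related problem on cross-free families, again by scaling for convex-cost flows.

Much faster flow algorithms are now available for polynomially bounded integer data. That of Wice [14] runs in near-linear expected time. Its analysis is long, and its running time depends on the precision of the input.

### 1.4. Our results

Sections 2 and 3 prove Theorem 1.1 with the bound $O(n^2\log n)$ for every positive integer $p$. The only result we quote is Dijkstra's algorithm with a heap [6, 10]: *in a digraph with $m$ arcs of nonnegative length, in which every node is reachable from $s$, the distances and a shortest-path tree from $s$ can be computed in $O(m\log m)$ time.*

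Two observations keep the proof short.

1. The input $A$ is itself a circulation in the graph of the family. Rounding it arc by arc minimizes every term of the objective and creates only $O(n)$ imbalance. Thus there is no need for scaling, negative lengths, or a computation of initial prices.
2. The arcs that represent regions need no capacities, and they form a spanning tree. Thus the path needed for a repair always exists, and there is no feasibility argument.

The proof does not linearize the objective or distinguish between values of $p$. It uses no integrality theorem, duality theorem, or flow decomposition.

The tools themselves are classical. Our graph is a variant of the network in [2]. The repair is the successive-shortest-path step of Tomizawa [13] and Edmonds and Karp [8], in its form for convex costs [1, Chapter 14], and we prove it in full. Starting near a continuous optimum is a familiar idea in separable convex optimization [9]. The bound $O(n^2\log n)$ can also be reached by applying the unscaled textbook flow method, with its supporting theory, to the network of [2]. Our contribution is the short route, not a new flow technique.

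Sections 4 and 5 give two by-products that are not needed for the main proof. The first recovers a discrepancy bound of [2] in the 2-laminar case. The second is an $O(n^{3/2}\log n)$ algorithm for 2-laminar families whose regions fit in squares of constant size.

## 2. Formulation as a circulation problem

### 2.1. The graph of a 2-laminar family

Let $\mathcal F=\mathcal F_1\cup\mathcal F_2$ with $\mathcal F_1,\mathcal F_2$ laminar. We discard the empty region and delete from $\mathcal F_2$ the members of $\mathcal F_1$. Each $\mathcal F_i$ has fewer than $2n$ members: after adding $G$ and all singletons, it forms a tree with $n$ leaves whose inner nodes have at least two children. Hence $|\mathcal F|<4n$.

We define a digraph $H$ whose nodes are the regions and a root $\rho$. The *parent* of $R\in\mathcal F_i$ is the smallest member of $\mathcal F_i$ properly containing $R$. For a pixel $q$, let $u_i(q)$ be the smallest member of $\mathcal F_i$ containing $q$. In both cases we take $\rho$ if there is no such member. The arc set $E$ has one arc named after each region and each pixel:

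- the arc $R\in\mathcal F_1$ goes from the parent of $R$ to $R$;
- the arc $q\in G$ goes from $u_1(q)$ to $u_2(q)$;
- the arc $R\in\mathcal F_2$ goes from $R$ to its parent.

The region arcs form a spanning tree when directions are ignored. The arc $q$ and the arcs $R\ni q$ form a directed cycle $C_q$, which descends from $\rho$ through $\mathcal F_1$ and returns through $\mathcal F_2$. It is a loop if $q$ lies in no region.

To build $H$, scan each $\mathcal F_i$ by decreasing size. Record at every pixel the last region seen that contains it, initially $\rho$. When $R$ is reached, its parent is the record at any of its pixels, and the final record at $q$ is $u_i(q)$. This takes $O(n\log n+\sum_R|R|)=O(n^2)$ time, including the computation of all $A(R)$.

For $x\in\mathbb R^E$, the *excess* $\mathrm{ex}_x(w)$ of a node $w$ is its inflow minus its outflow. The excesses sum to zero. We call $x$ a *circulation* if all of them vanish, and negative values of $x$ are allowed. For a real matrix $X$, define $z(X)\in\mathbb R^E$ by $z(X)_q=X_q$ and $z(X)_R=X(R)$.

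**Lemma 2.1.** *The circulations of $H$ are exactly the vectors $z(X)$.*

*Proof.* The vector $z(X)$ results from sending $X_q$ units around each $C_q$, so it is a circulation. Conversely, let $y$ be a circulation and put $X_q=y_q$. Then $y-z(X)$ is a circulation supported on a tree. Removing leaves one at a time shows that it is zero. □

### 2.2. Costs and prices

For integers $k$, define the arc costs

$$f_R(k)=|k-A(R)|^p,\qquad f_q(k)=\begin{cases}0&\text{if }k\in\{0,1\},\\ +\infty&\text{otherwise.}\end{cases}$$

By Lemma 2.1, the integer circulations $y$ of finite cost $\sum_e f_e(y_e)$ are the vectors $z(B)$ with $B$ binary. The cost of $z(B)$ is $Dist_p^{\mathcal F}(A,B)^p$. So we need an integer circulation of minimum cost.

Each $f_e$ is convex: it is finite on an interval of integers, and its successive differences there are nondecreasing. This remains true after adding a linear function. For such a function, a point of finite value that is no worse than its two neighbors is a minimizer.

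We call a pair of values $x\in\mathbb Z^E$ and prices $\lambda\in\mathbb R^E$ *admissible* if

**(i)** $\sum_e\lambda_e y_e=0$ for every circulation $y$, and

**(ii)** for every arc $e$, the value $x_e$ minimizes $g_e(k)=f_e(k)+\lambda_e k$ over the integers.

Here $x$ need not be a circulation. If it is one, then it is optimal, because every integer circulation $y$ satisfies

$$\sum_e f_e(x_e)=\sum_e g_e(x_e)\le\sum_e g_e(y_e)=\sum_e f_e(y_e).\tag{2.1}$$

## 3. Computing an optimal rounding

We now prove the main theorem, which contains Theorem 1.1.

**Theorem 3.1.** *Let $A$ be a $[0,1]$-matrix with $n$ entries, let $\mathcal F$ be given as the union of two laminar families, and let $p$ be a positive integer. A binary matrix $B$ minimizing $Dist_p^{\mathcal F}(A,B)$ can be computed in $O(n^2\log n)$ time in the model of section 1.1.*

We measure the inconsistency of $x$ by its *imbalance* $\Phi(x)=\sum_w|\mathrm{ex}_x(w)|$. Every arc has two ends, so for any circulation $y$,

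$$\Phi(x)=\Phi(x-y)\le2\sum_e|x_e-y_e|.\tag{3.1}$$

**Lemma 3.2** (repair). *From an admissible pair $(x,\lambda)$ with $\Phi(x)>0$, we can compute in $O(n\log n)$ time an admissible pair $(x',\lambda')$ with $\Phi(x')=\Phi(x)-2$.*

*Proof.* Choose a node $s$ of positive excess and a node $t$ of negative excess. Allow each arc $e=(u,v)$ to be traversed forward and backward, with respective lengths

$$\ell_e^+=g_e(x_e+1)-g_e(x_e),\qquad \ell_e^-=g_e(x_e-1)-g_e(x_e).$$

These lengths are nonnegative by (ii). Both are finite on region arcs, which form a spanning tree, so every node $w$ has a finite distance $d(w)$ from $s$. Omitting traversals of infinite length, use Dijkstra's algorithm to compute $d$ and a simple shortest path $P$ from $s$ to $t$. For $e=(u,v)$, put

$$\lambda'_e=\lambda_e+d(u)-d(v),\qquad
x'_e=\begin{cases}x_e+1&\text{if $P$ traverses $e$ forward},\\ x_e-1&\text{if $P$ traverses $e$ backward},\\ x_e&\text{otherwise.}\end{cases}$$

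The excess of $s$ falls by one, that of $t$ rises by one, and no other excess changes. Since excesses are integers, $\Phi$ falls by two.

Condition (i) persists, because for every circulation $y$,

$$\sum_{e=(u,v)}(d(u)-d(v))\,y_e=-\sum_w d(w)\,\mathrm{ex}_y(w)=0.$$

For (ii), let $g'_e(k)=f_e(k)+\lambda'_e k$. The triangle inequality for distances gives

$$\begin{aligned}
g'_e(x_e+1)-g'_e(x_e)&=\ell_e^++d(u)-d(v)\ge0,\\
g'_e(x_e-1)-g'_e(x_e)&=\ell_e^-+d(v)-d(u)\ge0.
\end{aligned}\tag{3.2}$$

By convexity, $x_e$ minimizes $g'_e$. If the shortest path $P$ traverses $e$, then the corresponding line of (3.2) holds with equality. Thus $g'_e(x'_e)=g'_e(x_e)$ for every $e$, and $x'_e$ is also a minimizer. □

*Proof of Theorem 3.1.* Let $c=z(A)$. Set $\lambda=0$, and let $x_e$ be an integer nearest to $c_e$ for every arc $e$. This pair is admissible. Since $c$ is a circulation, (3.1) gives $\Phi(x)\le|E|<5n$. After fewer than $5n/2$ applications of Lemma 3.2, the vector $x$ is a circulation. It is optimal by (2.1), and its values on the pixel arcs form $B$. □

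*Remark.* The unit-cost model conceals no growth of numbers. After a repair, equality holds in one line of (3.2) for each arc of the shortest-path tree. The price of such an arc is therefore, up to sign, a difference $f_e(k+1)-f_e(k)$ with $|k|=O(n)$. By (i), every other price is a signed sum of these prices. If the entries of $A$ have common denominator $D$, then all prices and distances are multiples of $D^{-p}$ of magnitude $n^{O(p)}$.

## 4. An upper bound for the discrepancy

The final prices also bound the optimal value. Asano et al. [2, section 5.1] prove the following bound for all unimodular families by linear programming. For 2-laminar families it follows directly from admissibility.

**Corollary 4.1.** *Let $\mathcal F$ be 2-laminar, and let $\theta_R$ be the fractional part of $A(R)$. An optimal $B$ satisfies*

$$Dist_p^{\mathcal F}(A,B)^p\le\sum_{R\in\mathcal F}\big[(1-\theta_R)\theta_R^p+\theta_R(1-\theta_R)^p\big].$$

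*In particular, $Dist_p^{\mathcal F}(A,B)\le\frac12|\mathcal F|^{1/p}$ for $p=1,2,3$.*

*Proof.* Let $(x,\lambda)$ be the final pair. Write $c_e=k_e+\theta_e$, where $k_e=0$ for pixels and $k_e=\lfloor c_e\rfloor$ for regions. Averaging (ii) at $k_e$ and $k_e+1$ gives

$$f_e(x_e)+\lambda_e x_e\le(1-\theta_e)f_e(k_e)+\theta_e f_e(k_e+1)+\lambda_e c_e.$$

Sum over all arcs. The price terms vanish by (i), which proves the first claim. With $\omega=\theta_R(1-\theta_R)\le\frac14$, the summand for $p=1,2,3$ equals $2\omega$, $\omega$, and $\omega(1-2\omega)$, respectively. In each case it is at most $2^{-p}$. □

## 5. Application to digital halftoning

The experiments in [2] use a tiling by $2\times2$ squares and a tiling by five-pixel crosses. The authors identify the quadratic running time as the obstacle to practical use. For such small regions, we can combine Lemma 3.2 with divide and conquer, as Lipton and Tarjan [11] did with augmenting paths for planar matching.

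**Theorem 5.1.** *In the setting of Theorem 3.1, suppose that every region is contained in a $\delta\times\delta$ square, where $\delta$ is a constant. Then an optimal binary matrix can be computed in $O(n^{3/2}\log n)$ time.*

*Proof.* For a subrectangle $Q$ of $G$, consider the instance formed by the pixels of $Q$ and the regions contained in $Q$. We recursively compute an admissible pair of imbalance zero for it. A single pixel takes constant time by the algorithm of section 3.

By Lemma 2.1, the cycles $C_q$ span the circulations. Hence (i) is equivalent to

$$\lambda_q+\sum_{R\ni q}\lambda_R=0\quad\text{for every pixel }q.\tag{5.1}$$

Both (5.1) and (ii) refer to arcs only by their names, so we can carry values and prices from one instance to another.

Suppose that $Q$ has $h$ rows and at least $h$ columns, the other case being symmetric. Split its columns as evenly as possible into a left and a right half, and solve both halves. Together they give a binary matrix $B$ on $Q$. Keep their values and prices. For each region $R\subseteq Q$ that meets both halves, set $\lambda_R=0$ and let $x_R$ be an integer nearest to $A(R)$. The resulting pair satisfies (5.1) and (ii), so it is admissible for $Q$.

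The new regions lie in a strip of at most $2\delta h$ pixels. By the count in section 2.1, there are at most $8\delta h$ of them. The vector $x$ differs from $z(B)$ only on these regions, and on each by at most $|R|\le\delta^2$. By (3.1),

$$\Phi(x)\le16\delta^3h\le16\delta^3|Q|^{1/2}.$$

Thus $O(|Q|^{1/2})$ repairs suffice. Including the construction of the graph, the work at $Q$ is $O(|Q|^{3/2}\log n)$.

The rectangles at depth $j$ of the recursion are disjoint, and each has at most $(2/3)^j n$ pixels. Their total work is therefore $O((2/3)^{j/2}n^{3/2}\log n)$. Summing over $j$ gives the time bound, and (2.1) for $Q=G$ gives optimality. □

The family used in the experiments of [2] satisfies the hypothesis with $\delta=3$.

## 6. Concluding remarks

We have derived the optimal rounding theorem for 2-laminar families from nearest-integer rounding and one repair lemma. Laminarity enters only in the construction of the graph and the count of its arcs. The algorithms have not been implemented, so their practical speed remains to be measured. It would be interesting to find an equally short argument giving subquadratic time for arbitrary 2-laminar families, presented as trees, independently of the precision of the input.
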